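# Partitioned optimization with a local solver and degenerate subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partitioned optimization framework of Audet, Bouchet and Bourdin minimizes a possibly discontinuous function through a derivative-free search over an index in $\mathbb{R}^d$, each index defining a subproblem. Its convergence theorem needs exact global solutions of the subproblems that are piecewise uniformly continuous in the index. This work replaces that oracle by a solver returning any feasible, approximately critical point of a regularized subproblem. We assume that the subproblems are posed in a Hilbert space, with regular smooth constraints and a smooth-plus-convex objective whose convex part is Lipschitz unless the constraints are affine. We also assume that curvature is positive outside $c$ directions, and that sublevel sets locally project onto ample sets of indices. No second-order sufficient condition and no genericity are required. Every accumulation point at which these conditions hold is a local solution in the generalized sense of the original theorem. If the iterates are relatively compact and ampleness holds with a known Hölder exponent $\alpha$, the error after $N$ solver calls is $O(N^{-1/(d/\alpha+c/2)})$, whatever the dimension of the space. No deterministic method based on local solves has a better worst-case order. The same theorem covers inexact global oracles with no continuity, and yields the original conclusion as a special case.

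## 1 Introduction

This work strengthens the convergence theory of the *partitioned optimization framework* (`POf`) of Audet, Bouchet and Bourdin [3]. In the `POf`, a few combinations of the variables form an index, and fixing the index leaves a subproblem that a dedicated solver can handle. A *derivative-free optimization* (`DFO`) method then searches over the indices. The theory of [3] applies when every subproblem is solved globally and exactly. We show that, for regular subproblems, a local solver is enough if the search also covers the directions in which the subproblem lacks positive curvature, and we determine the cost of doing so. Section 1.1 shows why the search must be enlarged. Section 1.2 states the results. Section 1.3 compares them with earlier work. Section 1.4 gives the plan.

**Notation:** The space $\mathbb{R}^d$ of indices carries the maximum norm $|\cdot|$, and $\mathcal{B}(y,\rho)$ is an open ball. A set is *ample* if it lies in the closure of its interior [2]. For a bounded self-adjoint operator $A$, the operators $A_+$ and $|A|$ are its positive part and its absolute value. For a function $f$, we write $\{f<t\}$ for a strict sublevel set, and

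$$\underline f(y)\triangleq\sup_{\rho>0}\inf f(\mathcal{B}(y,\rho)),\qquad \operatorname{gap}_\sigma(f;y)\triangleq f(y)-\inf f(\mathcal{B}(y,\sigma)).$$

A point $z\in Z$ with $F(z)$ finite is *$\eta$-critical* for the minimization of $F$ over $Z$ if $F(u)\ge F(z)-\eta\|u-z\|+o(\|u-z\|)$ as $u\to z$ in $Z$. Local minimizers are $\eta$-critical, and so are feasible KKT points with stationarity residual at most $\eta$.

### 1.1 Motivation and motivating example

Take $x$ as the index of the polynomial

$$\varphi(x,z)\triangleq x^6+z^2(z-x)(z-2x),\qquad (x,z)\in\mathbb{R}^2 .$$

For every $x$, the point $z=0$ is a strict local minimizer of $\varphi(x,\cdot)$. A local solver warm-started there may therefore return $z=0$ at every call. The `DFO` method then sees the function $x^6$ and converges to the origin. Yet the origin is not a local minimizer, because $\varphi(x,\frac32x)=x^6-\frac{9}{16}x^4$.

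Thus exact local solutions and a dense set of trial indices do not suffice. The failure comes from the vanishing curvature of $\varphi(0,\cdot)$ at $z=0$. Our remedy is to detect the directions of low curvature and to add to the subproblem a quadratic term acting only along them. This term pulls the solver towards an *anchor*, and the anchors are covered together with the indices.

### 1.2 Contributions

We study the problem

$$\underset{y\in\mathbb{Y}}{\text{minimize}}\quad\varphi(y)\quad\text{subject to}\quad y\in\Omega,\tag{$\mathbf{P}$}$$

where $\mathbb{Y}$ is a real Banach space and $\varphi:\mathbb{Y}\to\mathbb{R}\cup\{+\infty\}$. Let $f$ equal $\varphi$ on $\Omega$ and $+\infty$ elsewhere. Throughout, $f$ is bounded below and finite somewhere, and the *index function* $\chi:\mathbb{Y}\to\mathbb{R}^d$ is continuous, with $d\ge1$. The partition sets are $\mathbb{Y}(x)\triangleq\chi^{-1}(\{x\})$, and $\Phi(x)\triangleq\inf f(\mathbb{Y}(x))$.

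Our main setting is Framework 1. Framework 2 is an inexact version of the setting of [3].

**Framework 1** (local solver)**.** The space $\mathbb{Y}$ is a Hilbert space, and $C\triangleq(\chi,e):\mathbb{Y}\to\mathbb{R}^d\times\mathbb{R}^m$ is of class $\mathcal{C}^2$, with $m\ge0$. For each $x$ there are a $\mathcal{C}^2$ function $g_x:\mathbb{Y}\to\mathbb{R}$ and a lower semicontinuous convex function $h_x:\mathbb{Y}\to\mathbb{R}\cup\{+\infty\}$ such that, for $y\in\mathbb{Y}(x)$,

$$f(y)=g_x(y)+h_x(y)\ \text{ if } e(y)=0,\qquad f(y)=+\infty\ \text{ otherwise}.$$

Either $C$ is affine, and we set $L\triangleq0$, or a number $L\ge0$ is known such that each $h_x$ is $L$-Lipschitz or identically $+\infty$.

Given an index $x$, a centre $y$, a radius $\rho$, a positive semidefinite operator $S$ of finite rank and an anchor $w\in\mathbb{Y}$, the *anchored subproblem* is

$$\underset{z\in\mathbb{Y}(x),\ \|z-y\|\le\rho}{\text{minimize}}\quad F(z)\triangleq f(z)+\tfrac12\langle S(z-y-w),z-y-w\rangle.\tag{$\mathbf{P}_{\texttt{anc}}$}$$

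There is $\rho_0>0$ such that, for any requested $\eta>0$, the solver returns an $\eta$-critical point of this subproblem whenever $\rho\le\rho_0$ and $f$ is finite somewhere on $\mathbb{Y}(x)\cap\mathcal{B}(y,\rho/2)$. In all other cases it may fail or return any point. Every open subset of $\mathbb{Y}$ is called *admissible*.

**Framework 2** (inexact global oracle)**.** Given $\eta>0$ and $x$ with $\Phi(x)<+\infty$, the solver returns $z\in\mathbb{Y}(x)$ with $f(z)\le\Phi(x)+\eta$. The *admissible* sets are the sets $\chi^{-1}(V)$ with $V$ open.

In Framework 1, $g_x$ and $h_x$ may depend discontinuously on $x$. The critical points requested from the solver exist by Ekeland's principle [10]. That principle states that, if $F$ is lower semicontinuous and bounded below on a closed set and $F(u)$ is finite, then some $z$ with $F(z)\le F(u)$ minimizes $F+\eta\|\cdot-z\|$ on that set.

Curvature in Framework 1 is measured as follows. At a point $y$ where $J\triangleq\mathrm{D}C(y)$ is onto, let $J^\dagger\triangleq J^*(JJ^*)^{-1}$, with columns $a_1,\dots,a_{d+m}\in\mathbb{Y}$. Let $\Pi\triangleq I-J^\dagger J$ be the orthogonal projector onto $\ker J$. With all terms evaluated at $y$, set

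$$A_x\triangleq\nabla^2g_x-\sum_{i=1}^{d+m}\Big(\langle\nabla g_x,a_i\rangle\nabla^2C_i+L\|a_i\|\,|\nabla^2C_i|\Big),\qquad H_x\triangleq\Pi A_x\Pi+I-\Pi .$$

When $L=0$, the restriction of $H_x$ to $\ker J$ is the reduced Hessian of the Lagrangian at the least-squares multiplier.

The next three assumptions concern a single point $y^*$ with $\underline f(y^*)<+\infty$. The third is needed only for the rate.

**Assumption 1** (ampleness)**.** There is an admissible neighbourhood $U_0$ of $y^*$ such that, for all admissible $U\subseteq U_0$ and all $t\in\mathbb{R}$, the set $\chi(U\cap\{f<t\})$ is empty or has nonempty interior.

**Assumption 2** (degeneracy at most $c\in\mathbb{N}$)**.** In Framework 2 nothing is required, and $c\triangleq0$. In Framework 1, $\mathrm{D}C(y^*)$ is onto, and there are a neighbourhood $U_1$ of $y^*$ and numbers $t_1>\underline f(y^*)$ and $\mu>0$ such that, with $\mathcal{X}\triangleq\chi(U_1\cap\{f<t_1\})$:

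- a) $\nabla g_x(y^*)$ and $\nabla^2g_x(y^*)$ are bounded over $x\in\mathcal{X}$, and the maps $(\nabla^2g_x)_{x\in\mathcal{X}}$ are equicontinuous at $y^*$;
- b) for each $x\in\mathcal{X}$, the inequality $\langle H_x(y^*)u,u\rangle\ge\mu\|u\|^2$ holds on a closed subspace of codimension at most $c$.

**Assumption 3** (ampleness with exponent $\alpha\in\,]0,1]$)**.** For each admissible neighbourhood $U$ of $y^*$, there is $\kappa>0$ such that $\chi(U\cap\{f<\underline f(y^*)+t\})$ contains a ball of radius $\kappa t^{1/\alpha}$ for all small $t>0$.

None of these assumptions involves a solution map of the subproblems. In finite dimension, Assumption 2.b) always holds with $c=\dim\ker\mathrm{D}C(y^*)$. Define

$$D\triangleq\frac d\alpha+\frac c2 .$$

Our main result concerns Algorithm 1 of Section 2.1. That algorithm takes $\alpha$ as a parameter, and it knows neither $c$, nor $\mu$, nor $\rho_0$.

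**Theorem 1.** In Framework 1 or 2, let Algorithm 1 generate $(y^k)_{k\in\mathbb{N}}$, and let $f^\infty\triangleq\lim_k f(y^k)$.

a) Let $y^*$ be an accumulation point satisfying Assumptions 1 and 2. For any value of the parameter $\alpha$, there is an admissible neighbourhood $\mathcal{Y}^*$ of $y^*$ such that

$$f^\infty=\underline f(y^*)=\inf\varphi(\mathcal{Y}^*\cap\Omega).$$

If $f$ is lower semicontinuous at $y^*$, then $y^*$ is a local solution to Problem ($\mathbf{P}$).

b) Suppose that $(y^k)$ is relatively compact and that all its accumulation points satisfy Assumptions 1, 2 and 3, with a common $c$ and with the $\alpha$ used by the algorithm. Then there are $\sigma,K>0$ such that, for all large $k$,

$$\operatorname{gap}_\sigma(f;y^k)\le f(y^k)-f^\infty\le K2^{-k/D}\le KN_k^{-1/D},$$

where $N_k$ is the number of solver calls made by the `covering` steps that precede $y^k$.

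Our second result shows that this order cannot be improved. It is set in $\mathbb{Y}=\Omega=\mathbb{R}^d\times\mathbb{R}^c$, with $\chi(x,z)=x$.

A *query* consists of an index $x$, a nonempty closed set $Z\subseteq\mathbb{R}^c$ and a continuous function $R\ge0$. A *valid answer* is a local minimizer $z$ of $\varphi(x,\cdot)+R$ over $Z$, together with the germ of $\varphi(x,\cdot)$ at $z$. A *deterministic local method* chooses each query from the past answers and outputs a point $\hat y^N$ after $N$ answers. Singletons $Z$ give values and Hessians along the partition sets. Hence Algorithm 1 in Framework 1, without its optional step, is such a method, and it makes at most $2^{k+2}$ queries up to the end of iteration $k$.

**Theorem 2.** Fix $d\ge1$, $c\ge0$, $\alpha\in\,]0,1]$, a deterministic local method and a positive sequence $\omega_N\to0$. There is a continuous function $\varphi$ with bounded sublevel sets, which has the structure of Framework 1 and satisfies Assumptions 1, 2 and 3 at every point, and there are valid answers to the queries, such that

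$$\limsup_{N\to\infty}\frac{\operatorname{gap}_\sigma(\varphi;\hat y^N)}{\omega_NN^{-1/D}}=+\infty\qquad\text{for every }\sigma>0 .$$

### 1.3 Literature review

The closest result is [3, Theorem 1]. With $X\triangleq\{\Phi<+\infty\}$, it assumes the following.

> **(H)** The set $\Omega$ is closed. An oracle $\gamma$ returns a global minimizer of $f$ over $\mathbb{Y}(x)$ for each $x\in X$. The map $\chi$ is continuous and bounded on bounded sets. The function $\varphi_{|\gamma(X)}$ is bounded below, with bounded sublevel sets. The set $X$ has a locally finite partition into ample sets $X_i$, with $\gamma_{|X_i}$ uniformly continuous and $\varphi_{|\gamma(X_i)}$ continuous.

As in the revised version [4], we read (H) with $\mathbb{Y}$ complete and with local finiteness at every point of $\operatorname{cl}(X)$. Under (H), the *covering direct search method* (`cDSM`) of [2] generates points that have accumulation points, and their values tend to the infimum of $f$ over a union of nearby partition sets. The later [4, Theorem 2] allows a nonclosed $\Omega$, but it keeps the exact global oracle and its piecewise uniform continuity. Neither theorem gives a rate, and both papers leave approximate local solutions to future work. Theorem 1 addresses that question for the subproblems of Framework 1.

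The idea of covering a neighbourhood of the current index comes from [2]. Assumption 1 is a projected form of the robustness condition of integral global optimization [7].

Inexact inner solves are studied in derivative-free bilevel optimization [6, 9]. There, the inner output must lie within a prescribed distance of a global minimizer, the reduced objective is Lipschitz, and the conclusion is stationarity. The branch-and-bound method [11] reaches global optimality on partially separable problems by subdividing the domains of all inner variables.

Several ingredients of our construction are classical. Vavasis [15] approximates indefinite quadratic programs by gridding the negative eigenspace and solving convex problems, which is the origin of an exponent of the form $c/2$. Gromoll and Meyer [12] reduce a degenerate critical point in a Hilbert space to the kernel of the Hessian. Bertsekas [5] convexifies constrained problems locally with a quadratic term, and Polyak [14] shows that a regular nonlinear program restricted to a small ball behaves like a convex one. Anandkumar and Ge [1] search a low-curvature eigenspace to reach third-order critical points, and they prove that reaching fourth-order ones is NP-hard.

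Our contribution is to obtain local optimality itself from arbitrary critical points, on curved partition sets and with data that are discontinuous in the index, at a rate that we show to be sharp. The proof of Theorem 2 iterates the hidden-bump argument of information-based complexity [13], so that one instance defeats the method at every radius $\sigma$.

### 1.4 Outline of this work

Section 2 gives the algorithm and proves both theorems. Section 3 recovers the conclusion of [3, Theorem 1] and checks the assumptions on explicit classes of problems. Section 4 discusses limitations and open questions.

## 2 The algorithm and the proofs of Theorems 1 and 2

Section 2.1 describes the algorithm, and Section 2.2 contains the proofs.

### 2.1 The anchored covering method

For $n\ge1$, let $\mathcal{G}(n)\triangleq\{(2j-1)/n-1: j=1,\dots,n\}$. Every point of $[-1,1]$ is within $1/n$ of $\mathcal{G}(n)$. Fix an enumeration $(\theta_\ell,\rho_\ell,c_\ell)_{\ell\ge1}$ of the triples $(2^{-i},2^{-j},c')$ with $i,j,c'\in\mathbb{N}$. Each triple is a guess of a curvature threshold, a radius and a degeneracy.

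**Algorithm 1** (anchored covering method).

**Initialization:** choose $y^0$ with $f(y^0)<+\infty$, a covering radius $r>0$, and $\alpha\in\,]0,1]$.

**For** $k\in\mathbb{N}$, with $\eta_k\triangleq2^{-k}$:

1. **`covering` step.** For each $\ell$ with $Q\triangleq2^k/(\ell(\ell+1))\ge1$, set $n\triangleq\lfloor Q^{1/(2d/\alpha+c_\ell)}\rfloor$ and $p\triangleq\lfloor n^{2/\alpha}\rfloor$. Treat each $x\in\chi(y^k)+r\,\mathcal{G}(p)^d$ as follows.
   - In Framework 1, skip $x$ unless $\mathrm{D}C(y^k)$ is onto and $S\triangleq(\theta_\ell I-H_x(y^k))_+$ has rank $q\le c_\ell$. Take an orthonormal basis $u_1,\dots,u_q$ of the range of $S$. For each $\xi\in\mathcal{G}(n)^q$, call the solver with precision $\eta_k$ on ($\mathbf{P}_{\texttt{anc}}$), with centre $y^k$, radius $\rho_\ell$ and anchor $w\triangleq\rho_\ell\sum_j\xi_ju_j$. If $q=0$, this is one call with $w=0$.
   - In Framework 2, call the solver at $x$ with precision $\eta_k$.

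   Let $\tilde y^k$ minimize $f$ among $y^k$ and the returned points.
2. **Optional step.** Run any finite procedure, such as a `search` step, a `poll` step or a further local solve.
3. **`update` step.** Choose any $y^{k+1}$ with $f(y^{k+1})\le f(\tilde y^k)$.

Since $p^dn^{c_\ell}\le Q$ and $\sum_\ell1/(\ell(\ell+1))=1$, the `covering` step of iteration $k$ makes at most $2^k$ solver calls and at most $2^k$ evaluations of $H_x$. In particular, $N_k<2^k$.

### 2.2 Proofs of Theorems 1 and 2

Theorem 2 is independent of the rest and is proved in Section 2.2.1. Section 2.2.2 shows that critical points of anchored subproblems are nearly optimal. Section 2.2.3 deduces the progress made by one `covering` step, and Section 2.2.4 proves Theorem 1.

#### 2.2.1 Proof of Theorem 2

For a function $b(x,z)$, let $\|b\|_\star$ be the sum of the suprema of $|b|$, $\|\nabla_zb\|$, $\|\nabla_z^2b\|$ and $|b(x,z)-b(x',z)|/|x-x'|^\alpha$. Call a function *terraced* if every neighbourhood of each local minimizer $\bar y$ contains a nonempty open set on which the function equals its value at $\bar y$. The $\mathcal{C}^2$ function $\varphi_0(y)\triangleq\max\{0,\|y\|_2^2-1\}^3$ is terraced.

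Set $M_0\triangleq0$ and $\tau_0\triangleq1$. For $j\ge1$, we construct a smooth function $b_j$, an integer $M_j>M_{j-1}$, and answers to the first $M_j$ queries. These answers extend those already fixed and are valid for $\varphi_j\triangleq\varphi_{j-1}-b_j$. We require that:

1. $\varphi_j$ is terraced and $\|b_j\|_\star\le\tau_{j-1}/2$;
2. the closed support of $b_j$ contains none of the first $M_j$ answered points $(x,z)$, and meets none of the partition sets of the first $M_{j-1}$ queries;
3. $\operatorname{gap}_{1/j}(\varphi_j;\hat y^{M_j})\ge\Gamma_j\triangleq j\,\omega_{M_j}M_j^{-1/D}$.

We then set $\tau_j\triangleq\min\{\tau_{j-1}/2,\Gamma_j/4\}$.

**Induction step.** Continue the run indefinitely on $\varphi_{j-1}$, answering new queries with global minimizers, which exist by coercivity. If $\operatorname{gap}_{1/j}(\varphi_{j-1};\hat y^N)$ does not tend to $0$, take $b_j\triangleq0$ and a suitable large $M_j$.

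Suppose now that this gap tends to $0$. Since $\varphi_{j-1}-\varphi_0$ is bounded, $\operatorname{gap}_{1/j}(\varphi_{j-1};y)\to+\infty$ as $\|y\|\to\infty$. Hence $(\hat y^N)$ has an accumulation point $\bar y$. By continuity, $\bar y$ minimizes $\varphi_{j-1}$ over $\mathcal{B}(\bar y,1/j)$. As $\varphi_{j-1}$ is terraced, it equals $\varphi_{j-1}(\bar y)$ on an open cube $W\subseteq\mathcal{B}(\bar y,1/(2j))$. Shrink $W$ so that it misses the partition sets of the first $M_{j-1}$ queries, and let $s$ be its side.

Take $N>M_{j-1}$ with $\|\hat y^N-\bar y\|<1/(2j)$. Set $n\triangleq\lceil(N+1)^{1/(2D)}\rceil$ and $p\triangleq\lceil n^{2/\alpha}\rceil$. Cut $W$ into $p^dn^c>N$ boxes, with sides $s/p$ in $x$ and $s/n$ in $z$. The interior of one box, with centre $(\hat x,\hat z)$, contains none of the first $N$ answered points.

Fix a smooth function $\beta$ that equals $1$ on $]-\infty,\frac12]$, decreases strictly on $[\frac12,1]$ and vanishes on $[1,+\infty[$. Define

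$$b_j\triangleq\kappa n^{-2}\,\beta\circ\pi,\qquad \pi(x,z)\triangleq\frac{16}{s^2}\big(p^2\|x-\hat x\|_2^2+n^2\|z-\hat z\|_2^2\big).$$

The support $\{\pi\le1\}$ lies in the interior of the box. So requirement 2 holds with $M_j\triangleq N$, and the first $N$ answers remain valid.

The function $b_j$ and its first two derivatives in $z$ are $O(\kappa)$, uniformly in $N$. For a constant $K$ independent of $N$ and $\kappa$,

$$|b_j(x,z)-b_j(x',z)|\le\kappa n^{-2}\min\{1,Kp|x-x'|\}\le\kappa K^\alpha n^{-2}p^\alpha|x-x'|^\alpha\le2\kappa K^\alpha|x-x'|^\alpha .$$

Thus $\|b_j\|_\star\le\tau_{j-1}/2$ for some $\kappa>0$ independent of $N$. The function $\varphi_j$ is constant on $\{\pi\le\frac12\}$, has no local minimizer in $\{\frac12<\pi\le1\}$, and agrees with $\varphi_{j-1}$ near every other point. It is therefore terraced, and requirement 1 holds.

Finally, $(\hat x,\hat z)\in\mathcal{B}(\hat y^N,1/j)$ and $\varphi_{j-1}(\hat y^N)\ge\varphi_{j-1}(\bar y)$. To exploit this, we need the box to avoid $\hat y^N$ as well. We ensure this by using $N+2$ in place of $N+1$ in the definition of $n$, which leaves a box whose interior avoids all $N+1$ points and changes none of the estimates above. Then $b_j(\hat y^N)=0$, and since $D\ge1$,

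$$\operatorname{gap}_{1/j}(\varphi_j;\hat y^N)\ge\kappa n^{-2}\ge\frac{\kappa}{12}N^{-1/D}.$$

Requirement 3 follows by taking $N$ so large that $j\omega_N\le\kappa/12$.

**The limit function.** Let $\varphi\triangleq\varphi_0-\sum_jb_j$. The series converges for $\|\cdot\|_\star$, and $\|\varphi-\varphi_j\|_\star\le\tau_j$. By requirement 2, all answers are valid for $\varphi$. By requirement 3, $\operatorname{gap}_\sigma(\varphi;\hat y^{M_j})\ge\Gamma_j-2\tau_j\ge\Gamma_j/2$ whenever $j\ge1/\sigma$. This gives the announced limit superior.

The function $\varphi$ is continuous, coercive and locally $\alpha$-Hölder in $x$, and $\nabla_z\varphi$ and $\nabla_z^2\varphi$ are jointly continuous. Take $C\triangleq\chi$, $g_x(x',z)\triangleq\varphi(x,z)$ and $h_x\triangleq0$. Assumption 1 holds because $\varphi$ is continuous and $\chi$ is open. Assumption 2.a) follows from joint continuity, and Assumption 2.b) holds because $H_x$ is the identity on $\mathbb{R}^d\times\{0\}$. Assumption 3 follows from the Hölder bound with $z$ fixed. □

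#### 2.2.2 Lemmas on the anchored subproblem

This section is set in Framework 1.

**Lemma 1.** Let Assumption 2 hold at $y^*$. On some neighbourhood of $y^*$, the maps $J^\dagger$, $\Pi$, $\nabla g_x$, $\nabla^2g_x$, $A_x$ and $H_x$ are defined, bounded, and continuous at $y^*$, uniformly in $x\in\mathcal{X}$. For $y$ in this neighbourhood, $x\in\mathcal{X}$ and $0<\theta\le\mu/2$, the operator $S\triangleq(\theta I-H_x(y))_+$ has rank at most $c$, has uniformly bounded norm, and satisfies $H_x(y)+S\succeq\theta I$.

**Proof.** The matrix $JJ^*$ is invertible near $y^*$, so $J^\dagger$ and $\Pi$ are continuous there. By Assumption 2.a), the Hessians $\nabla^2g_x$ are uniformly bounded on a common ball, so the gradients are uniformly bounded and uniformly Lipschitz on it. The map $A\mapsto|A|$ is norm-continuous, because $|t|$ is a uniform limit of polynomials on bounded intervals. This proves the first claim.

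Shrink the neighbourhood so that $\|H_x(y)-H_x(y^*)\|\le\mu/2$. Then $\langle H_x(y)u,u\rangle\ge\theta\|u\|^2$ on a subspace of codimension at most $c$. Every nonzero $u$ in the spectral subspace of $H_x(y)$ associated with $]-\infty,\theta[$ satisfies the opposite strict inequality. That spectral subspace therefore has dimension at most $c$, and it is the range of $S$. The remaining claims follow from $\|S\|\le\theta+\|H_x(y)\|$ and $t+(\theta-t)_+\ge\theta$. □

**Lemma 2.** Let $J(z)$ be onto.

- a) For each $v\in\ker J(z)$, there is a curve $z_t=z+tv+o(t)$ with $C(z_t)=C(z)$.
- b) There is $K>0$ such that each $b$ near $C(z)$ equals $C(z')$ for some $z'$ with $\|z'-z\|\le K\|b-C(z)\|$.

**Proof.** The map $\Theta(u)\triangleq(C(u),\Pi(z)(u-z))$, from $\mathbb{Y}$ to $\mathbb{R}^{d+m}\times\ker J(z)$, has an invertible derivative at $z$. It thus has a local inverse of class $\mathcal{C}^1$. Take $z_t\triangleq\Theta^{-1}(C(z),tv)$ and $z'\triangleq\Theta^{-1}(b,0)$. □

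The next lemma is the central step. The feasible set of ($\mathbf{P}_{\texttt{anc}}$) may be nonconvex, and the centre $y$ need not belong to it.

**Lemma 3.** Let Assumption 2 hold at $y^*$, and let $0<\theta\le\mu/2$. For every sufficiently small $\rho>0$, the following holds for all $x\in\mathcal{X}$, $y\in\mathcal{B}(y^*,\rho)$, $\|w\|\le\sqrt c\,\rho$ and $\eta>0$. If $z$ is $\eta$-critical for ($\mathbf{P}_{\texttt{anc}}$) with $S\triangleq(\theta I-H_x(y))_+$, then

$$F(z)\le F(z')+\eta^2/\theta\qquad\text{for every feasible }z'.$$

**Proof.** We may assume that $F(z')$ is finite and that $\Delta\triangleq z'-z\ne0$. Then $C(z)=C(z')=(x,0)$, and both $y$ and the segment $[z,z']$ lie in $\mathcal{B}(y^*,2\rho)$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\rho$, uniformly in $x,y,w,z,z'$. This uniformity comes from Lemma 1. Write

$$G(u)\triangleq g_x(u)+\tfrac12\langle S(u-y-w),u-y-w\rangle,$$

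so that $F=G+h_x$ on $\{C=(x,0)\}$ and $\nabla G(z)=\nabla g_x(y)+o(1)$.

**Normal part of the chord.** Split $\Delta=v+\nu$, with $v\triangleq\Pi(z)\Delta$ and $\nu\triangleq J^\dagger(z)J(z)\Delta$. Taylor's formula for $C_i(z')-C_i(z)=0$ gives

$$\langle\nabla C_i(z),\Delta\rangle=-\tfrac12\langle\nabla^2C_i(y)\Delta,\Delta\rangle+o(1)\|\Delta\|^2 .$$

Hence

$$\nu=-\frac12\sum_i\langle\nabla^2C_i(y)\Delta,\Delta\rangle\,a_i(y)+o(1)\|\Delta\|^2 .$$

In particular, $\|\nu\|\le K\|\Delta\|^2$ for a uniform constant $K$. Since $|\langle A\Delta,\Delta\rangle|\le\langle|A|\Delta,\Delta\rangle$ for every self-adjoint $A$, the definition of $A_x$ yields

$$\langle\nabla G(z),\nu\rangle-L\|\nu\|\ge\tfrac12\langle(A_x(y)-\nabla^2g_x(y))\Delta,\Delta\rangle+o(1)\|\Delta\|^2.\tag{1}$$

**Tangent part of the chord.** Let $z_t$ be the curve of Lemma 2.a) with velocity $v$. If $C$ is affine, then $\nu=0$ and we take $z_t\triangleq z+t\Delta$. We claim that $\|z_t-y\|\le\rho$ for small $t>0$. This is clear if $\|z-y\|<\rho$. If $\|z-y\|=\rho$, then $\|z'-y\|\le\rho$ gives $\langle z-y,\Delta\rangle\le-\frac12\|\Delta\|^2$. Therefore

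$$\langle z-y,v\rangle\le(-\tfrac12+K\rho)\|\Delta\|^2<0$$

when $\rho$ is small, which proves the claim.

Next, $z_t-(z+t\Delta)=-t\nu+o(t)$. The convexity of $h_x$, together with its Lipschitz continuity when $C$ is not affine, gives

$$h_x(z_t)\le h_x(z)+t\big(h_x(z')-h_x(z)+L\|\nu\|\big)+o(t).$$

Apply $\eta$-criticality along $z_t$, divide by $t$ and let $t\searrow0$. Since $\|v\|\le\|\Delta\|$,

$$\langle\nabla G(z),v\rangle+h_x(z')-h_x(z)+L\|\nu\|\ge-\eta\|\Delta\|.\tag{2}$$

**Conclusion.** Taylor's formula for $G$ reads

$$G(z')-G(z)=\langle\nabla G(z),v+\nu\rangle+\tfrac12\langle(\nabla^2g_x(y)+S)\Delta,\Delta\rangle+o(1)\|\Delta\|^2 .$$

Combining it with (1) and (2),

$$F(z')-F(z)\ge-\eta\|\Delta\|+\tfrac12\langle(A_x(y)+S)\Delta,\Delta\rangle+o(1)\|\Delta\|^2 .$$

The vector $(I-\Pi(y))\Delta=\nu+(\Pi(z)-\Pi(y))\Delta$ has norm $o(1)\|\Delta\|$. So $A_x(y)$ may be replaced by $H_x(y)$ in the last inequality. By Lemma 1, for small $\rho$,

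$$F(z')-F(z)\ge-\eta\|\Delta\|+\tfrac\theta4\|\Delta\|^2\ge-\eta^2/\theta .\qquad\square$$

#### 2.2.3 Progress made by one `covering` step

**Proposition 1.** In either framework, let Assumption 2 hold at $y^*$. There are an admissible neighbourhood $U^*$ of $y^*$ and numbers $t^*>\underline f(y^*)$, $\delta>0$, $K>0$ and $k_0$ with the following property. If $k\ge k_0$, $\|y^k-y^*\|<\delta$, $t\le t^*$, and $\chi(U^*\cap\{f<t\})$ contains a ball of radius $K2^{-k/(\alpha D)}$, then

$$f(y^{k+1})\le t+K2^{-k/D}.$$

**Proof.** Let $V\triangleq\mathcal{B}(\chi(y^*),r/2)$.

In Framework 1, choose $\theta=2^{-i}\le\mu/2$. Then choose $\rho=2^{-j}\le\rho_0$ small enough for Lemmas 1 and 3, with $\mathcal{B}(y^*,\rho)\subseteq U_1$. Let $\ell$ be the index of the triple $(\theta,\rho,c)$, and set $U^*\triangleq\mathcal{B}(y^*,\rho/4)\cap\chi^{-1}(V)$ and $t^*\triangleq t_1$. In Framework 2, choose any $\ell$ with $c_\ell=0$, and set $U^*\triangleq\chi^{-1}(V)$ and $t^*\triangleq\underline f(y^*)+1$. In both cases, choose $\delta$ with $\mathcal{B}(y^*,\delta)\subseteq U^*$.

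For this fixed $\ell$ and large $k$, the grid sizes satisfy $n^{-2}=O(2^{-k/D})$ and $p^{-1}=O(2^{-k/(\alpha D)})$. Take $K$ such that $K2^{-k/(\alpha D)}>r/p$. The centre of the ball in the statement lies in $V\subseteq\chi(y^k)+[-r,r]^d$, so the ball contains a grid index $x$. Hence there is $z'\in U^*\cap\mathbb{Y}(x)$ with $f(z')<t$.

In Framework 2, the call at $x$ gives $f(y^{k+1})\le t+\eta_k$.

In Framework 1, we have $x\in\mathcal{X}$ and $\|z'-y^k\|<\rho/2$. By Lemma 1 the index $x$ is not skipped, and the solver returns an $\eta_k$-critical point for every anchor. Let $P$ be the orthogonal projector onto the range of $S$. Some anchor satisfies $\|P(z'-y^k)-w\|\le\sqrt c\,\rho/n$. Since $S=PSP$, Lemma 3 shows that the point $z$ returned for this anchor satisfies

$$f(y^{k+1})\le f(z)\le F(z)\le f(z')+\frac{c\rho^2\|S\|}{2n^2}+\frac{\eta_k^2}{\theta}.$$

As $D\ge1$, we have $\eta_k^2\le\eta_k\le2^{-k/D}$. Enlarging $K$ concludes the proof in both frameworks. □

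#### 2.2.4 Proof of Theorem 1

The sequence $(f(y^k))$ is nonincreasing and bounded below, so $f^\infty$ is finite. Every accumulation point $y^*$ satisfies $\underline f(y^*)\le f^\infty$.

**Limit of the values.** Let $y^*$ be as in a), and set $\mathcal{Y}^*\triangleq U^*\cap U_0$. This set is admissible, and $\inf f(\mathcal{Y}^*)\le\underline f(y^*)<t^*$. Let $\inf f(\mathcal{Y}^*)<t\le t^*$. By Assumption 1, $\chi(\mathcal{Y}^*\cap\{f<t\})$ contains a ball, which does not depend on $k$. Proposition 1 therefore applies for all large $k$ along a subsequence converging to $y^*$, and it gives $f^\infty\le t$. Letting $t$ decrease,

$$f^\infty\le\inf f(\mathcal{Y}^*)\le\underline f(y^*)\le f^\infty .$$

**Optimality of $y^*$.** If $f$ is lower semicontinuous at $y^*$, then $f(y^*)=\underline f(y^*)=\inf f(\mathcal{Y}^*)<+\infty$. So $y^*$ is feasible and locally optimal. This proves a).

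**Rate of convergence.** Under the hypotheses of b), the set $\mathcal{A}$ of accumulation points is nonempty and compact, and $\operatorname{dist}(y^k,\mathcal{A})\to0$. Let $y^*\in\mathcal{A}$, and let $\kappa$ be given by Assumption 3 for $U^*$. Since $\underline f(y^*)=f^\infty$, Proposition 1 applies with $t\triangleq f^\infty+(K/\kappa)^\alpha2^{-k/D}$ for all large $k$ such that $y^k\in\mathcal{B}(y^*,\delta)$. For these $k$,

$$f(y^{k+1})-f^\infty\le\big((K/\kappa)^\alpha+K\big)2^{-k/D}.$$

Finitely many of the balls $\mathcal{B}(y^*,\delta)$ cover $\mathcal{A}$, and their union contains $y^k$ for all large $k$. Hence $f(y^k)-f^\infty=O(2^{-k/D})$.

By a), $f\ge f^\infty$ on an open set containing $\mathcal{A}$. For some $\sigma>0$, this set contains $\mathcal{B}(y^k,\sigma)$ for all large $k$, which gives the bound on the gap. The last inequality of b) follows from $N_k<2^k$. □

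## 3 Illustrative classes of problems

Section 3.1 treats the setting of [3]. Section 3.2 gives conditions on the data that imply Assumptions 1 and 3. Section 3.3 treats smooth problems with a noise on the index, for which $c$ is the dimension of a kernel.

### 3.1 Exact global oracle

**Proposition 2.** Assume (H), and run Algorithm 1 in Framework 2 with the oracle $\gamma$ and with all $y^k$ in $\gamma(X)$. Then $f$ is bounded below, Assumption 1 holds with $U_0=\mathbb{Y}$, and $(y^k)$ is relatively compact.

**Proof.** The first claim follows from $f\ge\Phi\circ\chi$. For $V$ open, $\chi(\chi^{-1}(V)\cap\{f<t\})=V\cap\{\Phi<t\}$. If this set contains some $x\in X_i$, then it contains all points of $X_i$ near $x$, by continuity of $\Phi_{|X_i}$. It thus has nonempty interior, since $X_i$ is ample.

Finally, $(y^k)$ is bounded, and so is $(\chi(y^k))$. By local finiteness, every subsequence of $(\chi(y^k))$ has a convergent subsequence lying in a single $X_i$. Its image under $\gamma$ is a Cauchy sequence, hence converges. □

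Consequently, for each accumulation point $x^*$ of the indices, $(y^k)$ has an accumulation point $y^*\in\mathbb{Y}(x^*)\cap\Omega$. Theorem 1.a) gives $f^\infty=\inf f(\chi^{-1}(V))$ for a neighbourhood $V$ of $x^*$. If $\varphi$ is lower semicontinuous at this one point $y^*$, then $x^*\in X$ and $f(\gamma(x^*))\le f(y^*)=f^\infty$, so $\gamma(x^*)$ is a local solution. These are the conclusions of [3, Theorem 1], here for Algorithm 1.

The extension is strict even with an exact oracle. On $\mathbb{R}^2\times\mathbb{R}^2$, with index $x$, consider the coercive and locally Lipschitz function

$$\varphi(x,z)\triangleq2\|x\|_2+\|x\|_2^2+(\|z\|_2^2-1)^2-\langle x,z\rangle .$$

As $x\to0$ along a unit direction $u$, any global oracle tends to $(0,u)$. A map that is uniformly continuous on each of finitely many pieces has only finitely many such limits, so (H) fails. Yet Assumptions 1 and 3 hold everywhere with $\alpha=1$, in both frameworks.

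In Framework 1, take $g_x(x',z)\triangleq\varphi(x,z)$ and $h_x\triangleq0$. Theorem 1.a) applies with $c=2$, so all accumulation points are local solutions. At such a point, the matrix $\nabla_z^2\varphi=4(\|z\|_2^2-1)I+8zz^\top$ is positive semidefinite. Hence $\|z\|_2\ge1$, and Assumption 2 holds with $c=1$. Theorem 1.b) gives the rate $N^{-2/5}$ with a local solver, and $N^{-1/2}$ with a global oracle.

### 3.2 Piecewise continuous data

**Proposition 3.** In Framework 1, let $\mathrm{D}C(y^*)$ be onto, $\underline f(y^*)<+\infty$ and $x^*\triangleq\chi(y^*)$. Suppose that $\{x:h_x\not\equiv+\infty\}$ is a union of ample sets $X_i$, and that $\psi(x,y)\triangleq g_x(y)+h_x(y)$ is finite and continuous on each $X_i\times\mathbb{Y}$. Then Assumption 1 holds at $y^*$.

Assumption 3 also holds if some neighbourhood of $x^*$ meets only finitely many $X_i$, and if there are $\kappa,M>0$ such that each $X_i$ with $x^*\in\operatorname{cl}(X_i)$ satisfies:

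- a) $X_i\cap\mathcal{B}(x^*,s)$ contains a ball of radius $\kappa s$ for all small $s>0$;
- b) $|\psi(x,y)-\psi(x',y')|\le M(|x-x'|^\alpha+\|y-y'\|)$ for $x,x'\in X_i$ near $x^*$ and $y,y'$ near $y^*$.

**Proof.** Let $U_0$ be the open set on which $\mathrm{D}C$ is onto. Let $U\subseteq U_0$ be open, and let $z\in U$ satisfy $f(z)<t$ and $\chi(z)\in X_i$. For $x\in X_i$ close to $\chi(z)$, Lemma 2.b) gives $z'$ close to $z$ with $C(z')=(x,0)$. Then $z'\in U$ and $f(z')=\psi(x,z')<t$. These indices $x$ form a set with nonempty interior, because $X_i$ is ample.

For the second claim, take $z^j\to y^*$ with finite values $f(z^j)\to\underline f(y^*)$. Then $e(y^*)=0$, and we may assume that all $\chi(z^j)$ lie in one $X_i$. For small $s$ and $x\in X_i\cap\mathcal{B}(x^*,s)$, Lemma 2.b) gives $z'$ with $C(z')=(x,0)$ and $\|z'-y^*\|\le Ks$. Compare $z'$ with $z^j$ through b) and let $j\to\infty$. This gives

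$$f(z')\le\underline f(y^*)+M(s^\alpha+Ks)<\underline f(y^*)+M's^\alpha,\qquad M'\triangleq M(1+K)+1.$$

It remains to take $s\triangleq(t/M')^{1/\alpha}$ and to use a). □

The polynomial of Section 1.1 is coercive and satisfies these conditions with a single piece, and Assumption 2 holds with $c=1$. Algorithm 1 therefore has accumulation points, and all of them are local minimizers. In particular, the origin is not one of them.

**Remark 1.** Finitely many $\mathcal{C}^2$ inequalities $q_j(y)\le0$ fit in Framework 1 as $q_j(y)+s_j^2=0$. At a feasible point, the derivative of the lifted map $C$ is onto when the gradients of $\chi$, of $e$ and of the active $q_j$ are linearly independent. Every feasible point near $y^*$ has a lift near $(y^*,s^*)$, so the conclusion of Theorem 1.a) passes to the original variables. Strict complementarity is not needed.

### 3.3 Smooth problems with a noise on the index

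The following class is the one put forward in [3, Section 3].

**Corollary 1.** Let $\varphi=\widetilde\varphi+\varepsilon\circ\chi$ and $\Omega=\{e=0\}$ in a Hilbert space, with $\widetilde\varphi$ and $C=(\chi,e)$ of class $\mathcal{C}^2$ and $\mathrm{D}C$ onto at every point of $\Omega$. Suppose that the domain of $\varepsilon:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is a union of ample sets, on each of which $\varepsilon$ is continuous. Suppose that $f$ is bounded below and that $\Lambda\triangleq\{f\le f(y^0)\}$ is bounded. Run Algorithm 1 in Framework 1 with $g_x\triangleq\widetilde\varphi$, $h_x\equiv\varepsilon(x)$ and $L=0$, so that $H\triangleq H_x$ does not depend on $x$. If $\mathbb{Y}$ has infinite dimension, suppose also that:

- $\nabla\widetilde\varphi-\mathrm{Id}$ and all $\nabla C_i$ map bounded sets to relatively compact sets;
- $J^\dagger$ is bounded on $\Lambda$;
- the optional step makes each $y^{k+1}$ $\eta_k$-critical for $f$ on its own partition set.

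Then $(y^k)$ is relatively compact, and the conclusion of Theorem 1.a) holds at every accumulation point $y^*$. If Assumption 3 holds at these points, then Theorem 1.b) holds with $c=\max_{y^*}\dim\ker H(y^*)$, which is finite.

**Proof.** Relative compactness is clear in finite dimension. In infinite dimension, criticality and Lemma 2.a) give $\Pi(y^k)\nabla\widetilde\varphi(y^k)\to0$. With all terms evaluated at $y^k$,

$$y^k=\Pi\nabla\widetilde\varphi+\sum_i\langle\nabla\widetilde\varphi,a_i\rangle\nabla C_i-(\nabla\widetilde\varphi-\mathrm{Id}).$$

The coefficients in the sum are bounded, so each term on the right ranges in a relatively compact set.

Let $y^*\in\Omega$ be an accumulation point. The Fréchet derivative of a compact map is a compact operator [8, Section 8], so $H(y^*)-I$ is compact. Thus $H(y^*)$ has a finite number $c(y^*)$ of nonpositive eigenvalues, counted with multiplicity, and it is uniformly positive on the orthogonal complement of their eigenvectors. Assumption 2 holds with $c(y^*)$, and Assumption 1 holds by Proposition 3. Hence Theorem 1.a) applies.

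Let $z\in\mathcal{Y}^*$ satisfy $C(z)=C(y^*)$, and let $y^k\to y^*$ along a subsequence. Lemma 2.b) gives $z^k\to z$ with $C(z^k)=C(y^k)$. For large $k$ in this subsequence,

$$f^\infty\le f(z^k)=f(y^k)+\widetilde\varphi(z^k)-\widetilde\varphi(y^k).$$

In the limit, $\widetilde\varphi(z)\ge\widetilde\varphi(y^*)$. So $y^*$ locally minimizes $\widetilde\varphi$ on $\{C=C(y^*)\}$, and the second-order necessary condition gives $H(y^*)\succeq0$. Therefore $c(y^*)=\dim\ker H(y^*)$. By continuity of $H$, Assumption 2.b) with a given $c$ persists at nearby points. Hence $c(\cdot)$ is bounded on the compact set of accumulation points. □

## 4 General discussion

Section 4.1 comments on the scope of the results, and Section 4.2 lists questions that remain open.

### 4.1 Comments on the results

Theorems 1 and 2 quantify the cost of giving up the global oracle. Under the hypotheses of Theorem 1.b), reaching an accuracy $\epsilon$ takes $O(\epsilon^{-d/\alpha})$ calls to a global oracle and $O(\epsilon^{-d/\alpha-c/2})$ calls to a local solver. The two orders coincide when $c=0$, and neither exponent involves the dimension of $\mathbb{Y}$. These bounds are asymptotic. Their constants, and the iteration from which they hold, depend on the problem and on the run.

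With a local solver, optimality is obtained on an ordinary neighbourhood of $y^*$. With a global oracle, it is obtained on a union of whole partition sets.

Algorithm 1 differs from the `cDSM`, since its `covering` step uses grids of growing size. In Framework 1 it needs second derivatives of $g_x$ and $C$ and the low part of the spectrum of $H_x$, but it never differentiates $g_x$ or $h_x$ with respect to $x$. The solver must return exactly feasible points. This work is theoretical and makes no claim about numerical performance.

### 4.2 Perspectives for future work

A first question is whether the solver may return slightly infeasible points, for instance with a progressive barrier. A second is whether Lemma 3 extends to points where $\mathrm{D}C$ is not onto, or to a nonlinear $C$ combined with an extended-valued $h_x$. These two cases arise in optimal control, with abnormal trajectories and with pointwise bounds on the control. Finally, Theorem 2 concerns deterministic methods, and we have not proved its randomized counterpart.
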